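# Combinatorial Optimization Problems with an Enlarged Balancing Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the balanced regret model of Goerigk and Hartisch, an adversary raises up to $\Gamma$ item costs of our solution, and we respond by raising up to $\Gamma'$ item costs of the comparison solution. The optimal value cannot be approximated within any factor unless P = NP. We ask how much additional balancing budget makes the problem tractable. An $(\alpha,\beta)$-approximation finds a solution whose balanced regret with budget $\alpha\Gamma'$ is at most $\beta$ times the optimum with budget $\Gamma'$. For an unrestricted adversary we determine the exact trade-off. Assuming P ≠ NP, every polynomially solvable nominal problem has an $(\alpha,\beta)$-approximation if and only if $\alpha>2$ and $(\alpha-2)(\beta-2)\ge1$. Restricting the adversary can make the problem harder: for shortest paths with $\Gamma=\Gamma'=1$, even a balancing budget linear in the number of arcs does not help. For multi-representative selection, constant factors are possible for all $\Gamma$ and $\Gamma'$.

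## 1 Introduction

### 1.1 Motivation

Min-max regret problems with interval costs are usually NP-hard, but they share a general approximation method. Solving the nominal problem for the midpoint scenario gives at most twice the optimal regret [3, 11]. Mastin, Jaillet and Chin [14] showed that this guarantee also holds relative to a linear relaxation that can be solved in polynomial time. Recent lower bounds for specific problems are given in [12].

Goerigk and Hartisch [7] introduced balanced regret, in which the comparison solution also suffers from cost deviations. A different robust benchmark is studied in [13]. It is shown in [7] that balanced regret is NP-hard for two selection problems, using instances in which the adversary can attack every chosen item. It is also shown that the problem becomes a nominal problem if the balancing budget covers all items.

Thus, enough balancing budget removes the computational difficulty. We ask how much is needed. Can an efficient decision maker with, say, three times the budget compete with an optimal decision maker who has the original budget? A positive answer would provide a counterpart of the midpoint theorem for balanced regret.

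This type of comparison is known as resource augmentation [10]. In regret optimization, the closest idea is that of Ganesh, Maggs and Panigrahi [6]. They round regret relaxations of NP-hard nominal problems, and multiply the whole cost of the comparison solution by a constant. We leave all costs unchanged and enlarge only the number of deviations, a parameter that classic regret does not have. To our knowledge, this question has not been considered before.

### 1.2 Formal Problem Definition

Let $\mathcal X$ be a non-empty family of subsets of $[n]$, which we identify with their incidence vectors. The nominal problem is to minimize a non-negative linear function over $\mathcal X$. Item $i$ has a base cost $\hat c_i\ge0$, a deviation $d_i\ge0$ and an upper cost $u_i=\hat c_i+d_i$. We write $w(S)=\sum_{i\in S}w_i$ and $[z]_+=\max\{z,0\}$. For $K\ge0$, let

$$\operatorname{top}_K(S)=\min_{s\ge0}\Big(Ks+\sum_{i\in S}[d_i-s]_+\Big).\tag{1}$$

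For integer $K$, this is the largest total deviation of at most $K$ items of $S$, see [2].

An instance has two integer budgets $\Gamma$ and $\Gamma'$. The balanced regret of $X\in\mathcal X$ with balancing budget $K$ is

$$BR_K(X)=\max_{Y\in\mathcal X}\Big(\hat c(X)-\hat c(Y)+\operatorname{top}_\Gamma(X\setminus Y)-\operatorname{top}_K(Y\setminus X)\Big).\tag{2}$$

It is non-negative and non-increasing in $K$. The problem of [7] is to find $OPT=\min_{X\in\mathcal X} BR_{\Gamma'}(X)$. For rational $\alpha,\beta\ge1$, an **$(\alpha,\beta)$-approximation** is a polynomial-time algorithm that finds $X\in\mathcal X$ with

$$BR_{\alpha\Gamma'}(X)\le\beta\cdot OPT.$$

Some enlargement of the budget is necessary.

**Observation 1.** *For spanning trees with $\Gamma=n$, there is no $(1,\beta)$-approximation for any $\beta$, unless P = NP.*

*Proof.* For $\hat c=0$ and $d=1$, we have $BR_{\Gamma'}(X)=[\max_Y|Y\setminus X|-\Gamma']_+$. The maximum is the classic regret of $X$ for cost intervals $[0,1]$. It is easy to evaluate, but deciding whether some tree has regret at most $\Gamma'$ is NP-hard [1]. ∎

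The following example shows that the two standard heuristics fail for all $\alpha$ and $\beta$. We select $p$ of $2p$ items, where $\Gamma=n$ and $M\ge2$.

| | number of items | $\hat c_i$ | $d_i$ |
|---|---|---|---|
| safe | $p$ | $M$ | $0$ |
| risky | $p$ | $0$ | $M+1$ |

The midpoint solution takes all risky items and has $BR_K=p$ for every $K$. The worst-case solution takes all safe items and has $BR_K=[pM-K(M+1)]_+$. If $p\le\Gamma'$, then $OPT=0$ and the midpoint solution fails. If $p>\alpha\Gamma'$ and $M$ is large, the worst-case solution fails.

The paper proceeds as follows. In Section 2 we give an $(\alpha,2+\frac1{\alpha-2})$-approximation for $\Gamma=n$, every $\alpha>2$ and every polynomially solvable nominal problem. In particular, three times the budget gives at most three times the regret. In Section 3 we prove that no point of this curve can be improved, and that the result does not extend to restricted adversaries. In Section 4 we obtain constant factors against restricted adversaries for matroids if $\Gamma/\Gamma'$ exceeds one by a fixed margin, and for multi-representative selection with arbitrary budgets. Section 5 lists open questions.

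## 2 Problem Properties and Solution Method

Throughout this section, $\Gamma=n$.

### 2.1 Problem Properties

For $x,y\in[0,1]^n$, define

$$R_K(x,y)=u^\top(x-y)+\max_{s\ge0}\Big(\sum_{i\in[n]}\min\{d_i,s\}\,y_i(1-x_i)-Ks\Big).\tag{3}$$

The maximum is attained in $\mathcal S=\{0\}\cup\{d_i:i\in[n]\}$, so $R_K$ is continuous and non-increasing in $K$. Substituting (1) into (2) gives

$$BR_K(X)=\max_{Y\in\mathcal X}R_K(X,Y).$$

We first note a triangle inequality in which the budgets add up.

**Lemma 2.** *For $z\in\{0,1\}^n$ and $x,y\in[0,1]^n$, we have $R_{K+K'}(z,y)\le R_K(z,x)+R_{K'}(x,y)$.*

*Proof.* Checking $z_i=0$ and $z_i=1$ shows that $y_i(1-z_i)\le x_i(1-z_i)+y_i(1-x_i)$. Now use the maximizer $s$ of the left-hand side in both terms of the right-hand side. ∎

The next lemma is the main step. If the mean of a distribution has small regret against every outcome, then some outcome has small regret against the mean. For a fixed $s$ in (3), this would follow by taking expectations. The difficulty is that $s$ depends on the outcome.

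**Lemma 3.** *Let $\xi$ be a random vector in $\{0,1\}^n$ with mean $x$. Let $k,\rho\ge0$ and $a,b>1$ with $1/a+1/b=1$. If $R_k(x,\xi)\le\rho$ for every outcome, then $R_{ak}(\xi,x)\le b\rho$ for some outcome.*

*Proof.* Increasing $k$ and $\rho$ preserves the assumption, and there are finitely many outcomes. By continuity, we may therefore assume $k,\rho>0$. Set

$$\sigma=\frac{b\rho}{ak},\qquad \Delta=u^\top(\xi-x).$$

Then $\rho+k\sigma=b\rho$ and $\mathbb E[\Delta]=0$.

Suppose that the claim is false. Then for each outcome there is some $s=s(\xi)\ge0$ with

$$\Delta+\sum_i\min\{d_i,s\}\,x_i(1-\xi_i)>b\rho+aks=ak(\sigma+s).$$

We multiply by the random weight $w=\sigma/(\sigma+s)\in(0,1]$ and take expectations. With $F_i=w\min\{d_i,s\}$, this gives

$$\mathbb E[w\Delta]+\sum_i x_i\,\mathbb E[F_i(1-\xi_i)]>b\rho.\tag{4}$$

Next, let $\bar w=\mathbb E[w]$ and $g=1+\bar w-w$. Then $g\ge\bar w>0$, $\mathbb E[g]=1$ and $\mathbb E[-g\Delta]=\mathbb E[w\Delta]$. Using the threshold $\sigma/g$ in the assumption $R_k(x,\xi)\le\rho$ and multiplying by $g$ gives

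$$-g\Delta+\sum_iG_i\,\xi_i(1-x_i)\le g\rho+k\sigma,\qquad\text{where } G_i=\min\{gd_i,\sigma\}.$$

Taking expectations,

$$\mathbb E[w\Delta]+\sum_i(1-x_i)\,\mathbb E[G_i\xi_i]\le b\rho.\tag{5}$$

Items with $x_i\in\{0,1\}$ contribute nothing to the sums in (4) and (5). Any other item contributes $x_i(1-x_i)$ times a conditional expectation. Hence we obtain a contradiction if every such item satisfies

$$\mathbb E[F_i\mid\xi_i=0]\le\mathbb E[G_i\mid\xi_i=1].\tag{6}$$

Fix $i$, and write $d=d_i$ and $w_j=\mathbb E[w\mid\xi_i=j]$. The definition of $w$ implies

$$F_i\le wd\qquad\text{and}\qquad F_i\le\psi:=\frac{\sigma d}{\sigma+d}\le\min\{\sigma,d\}.$$

As $\bar w$ is a convex combination of $w_0$ and $w_1$, one of the following cases applies.

1. *$w_0\le\bar w$.* Then $\mathbb E[F_i\mid\xi_i=0]\le\min\{\bar wd,\sigma\}$. This is at most $G_i$ for every outcome, because $g\ge\bar w$.

2. *$w_1\le\bar w$.* We have $G_i=\phi(w)$, where $\phi(r)=\min\{(1+\bar w-r)d,\sigma\}$ is concave and non-increasing on $[0,1]$. Therefore
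$$\mathbb E[G_i\mid\xi_i=1]\ge w_1\phi(1)+(1-w_1)\phi(0)\ge\bar w\phi(1)+(1-\bar w)\phi(0).$$
The last expression equals $d$ if $(1+\bar w)d\le\sigma$, and it equals $\sigma$ if $\bar wd\ge\sigma$. Otherwise it equals
$$\bar w^2d+(1-\bar w)\sigma\ \ge\ \bar w^2d+(1-\bar w)^2\sigma\ \ge\ \psi,$$
by the Cauchy–Schwarz inequality. So it is always at least $\psi\ge F_i$.

This proves (6). ∎

### 2.2 Solution Method

We solve a linear relaxation, write its solution as a convex combination of feasible solutions, and return the best of these. For $\Gamma'=0$, the relaxation and its decomposition appear in [14].

**Theorem 4.** *Let $\Gamma=n$, and let the nominal problem be solvable in polynomial time. In polynomial time we can compute at most $n+1$ solutions such that, for every $\alpha>2$, one of them satisfies*

$$BR_{\alpha\Gamma'}(X)\le\Big(2+\frac1{\alpha-2}\Big)OPT.$$

*In particular, there is an $(\alpha,\beta)$-approximation whenever $\alpha>2$ and $(\alpha-2)(\beta-2)\ge1$.*

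*Proof.* Let $k=\Gamma'$, and let $P\subseteq[0,1]^n$ be the convex hull of all supersets of feasible solutions. To minimize an arbitrary linear function over $P$, solve the nominal problem for its positive part and add all items of negative cost. Consider the linear program

$$\begin{aligned}\min\ &\rho\\ \text{s.t. }&u^\top x-u(Y)+\sum_{i\in Y}\min\{d_i,s\}(1-x_i)-ks\le\rho&&\forall\, Y\in\mathcal X,\ s\in\mathcal S\\ &x\in P.\end{aligned}$$

Its value is at most $OPT$. For each $s$, the first family of constraints is separated by a nominal problem with costs $u_i-\min\{d_i,s\}(1-x_i)\ge0$. By the equivalence of separation and optimization [8, Chapter 6], we can find an optimal solution in polynomial time, and write its $x$-part as a convex combination of at most $n+1$ vertices of $P$.

Replace each of these vertices by a feasible solution contained in it, which takes one nominal problem. We obtain a random solution $\xi$ with at most $n+1$ outcomes. The left-hand sides of the constraints are non-decreasing in $x$. Hence the mean $\bar x$ of $\xi$ satisfies

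$$R_k(\bar x,Y)\le OPT\qquad\text{for all }Y\in\mathcal X.$$

Apply Lemma 3 with $\rho=OPT$, $a=\alpha-1$ and $b=1+1/(\alpha-2)$. It gives an outcome $X$ with $R_{ak}(X,\bar x)\le b\cdot OPT$. By Lemma 2, we have $R_{\alpha k}(X,Y)\le(b+1)OPT$ for all $Y\in\mathcal X$.

Finally, $BR_{\alpha k}$ can be evaluated with $|\mathcal S|$ nominal problems, so we can select the best outcome. ∎

The list does not depend on $\alpha$. Letting $\alpha\downarrow2$ shows that if $OPT=0$, then doubling the budget suffices to find a solution with value zero. For $\Gamma'=0$, letting $\alpha\to\infty$ recovers the classic factor 2.

## 3 Problem Hardness

### 3.1 Tightness of the Trade-Off

We construct a nominal problem in which all good solutions are hidden from linear optimization. The use of list-decodable codes to turn hidden sets into NP-hardness is due to Dobzinski and Vondrák [4]. We need the following consequence of the algorithm of Guruswami and Sudan [9].

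> Given $N$ distinct points in $\mathbb F_q^2$, all polynomials of degree less than $h$ that pass through at least $2\sqrt{hN}$ of them can be listed in time polynomial in $N$ and $q$.

**Theorem 5.** *Let $\alpha,\beta\ge1$ with $\alpha\le2$ or $(\alpha-2)(\beta-2)<1$, and let $\Gamma=n$.*

*(a) There is a polynomially solvable nominal problem that has no $(\alpha,\beta)$-approximation, unless P = NP.*

*(b) A randomized algorithm that accesses $\mathcal X$ only through a nominal solver, and achieves the $(\alpha,\beta)$ guarantee with probability at least $1/2$, needs $2^{\Omega(\sqrt n)}$ calls in the worst case.*

*Proof.* By assumption, there are $a_1>\alpha-1$ and $a_2>\beta-1$ with $1/a_1+1/a_2>1$. For a sufficiently large constant integer $t\ge2$, the numbers $A_j=\lceil a_jt\rceil$ satisfy

$$(t-1)\Big(\frac1{A_1}+\frac1{A_2}\Big)\ge1,\qquad t+A_1\ge\alpha(t+1)+1,\qquad t+A_2>\beta(t+1)+2\alpha.\tag{7}$$

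*Construction.* Let a CNF formula with $h$ variables be given. Set $m_1=4t^2h(A_1+A_2)$ and $m_2=tm_1$, and let $q$ be the smallest prime larger than $m_2$.

There are two layers $j\in\{1,2\}$. Layer $j$ has a *cell* of $t$ items for each point of $[m_j]\times\mathbb F_q$, and a set $E_j$ of $tm_j$ extra items. Let $U$ be the union of all cells. For $z\in\{0,1\}^h$, let $f_z$ be the polynomial over $\mathbb F_q$ of degree less than $h$ with coefficient vector $z$. There are three types of feasible solutions.

- **Type I:** subsets of $U$ that, in some layer $j$, miss an item from at least $A_jm_j$ different cells.
- **Type II:** sets consisting of $E_1\cup E_2$ and exactly one item of each cell.
- **Type III:** for each satisfying assignment $z$, the set $X_z$ obtained from $U$ by deleting the cells $(p,f_z(p))$, $p\in[m_j]$, from both layers $j$.

Each item also has a twin, which a solution contains exactly if it does not contain the item. Thus all solutions have the same size. The nominal problem amounts to maximizing a profit vector $w$ of arbitrary signs over the original items.

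*The nominal problem is solvable in polynomial time.* The best solution of type II is found cell by cell.

For type I, let $w^+_i=[w_i]_+$, and call the smallest value of $w^+$ in a cell its price. Let $B_j$ be a set of $A_jm_j$ cheapest cells of layer $j$. Let $C_j$ be their total price and $\omega_j$ their largest price, so that $C_j\le A_jm_j\omega_j$. The best profit of type I is $w^+(U)-\min\{C_1,C_2\}$. It is attained by deleting all items of negative profit and a cheapest item of each cell in $B_j$, for the better layer $j$.

Suppose that, in both layers, at most $m_j/t$ of the cells deleted by $X_z$ belong to $B_j$. Every other deleted cell has $t$ items with $w^+_i\ge\omega_j$. By (7),

$$w(X_z)\le w^+(U)-\sum_{j=1}^2(t-1)m_j\omega_j\le w^+(U)-\sum_{j=1}^2\frac{(t-1)C_j}{A_j}\le w^+(U)-\min\{C_1,C_2\}.$$

Hence $X_z$ can beat all solutions of type I only if $f_z$ passes through more than $m_j/t\ge2\sqrt{hA_jm_j}$ points of $B_j$ for some $j$. We list these polynomials, keep those that encode satisfying assignments, and return the best solution found.

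*Only solutions of type III are good.* Set $\Gamma'=(t+1)m_1$ and $\rho=(t+1)m_2$, and choose an integer $M>\beta\rho$. Items of layer 1 have deviation $M$, items of layer 2 have deviation $1$, and twins have deviation $0$. Let $\hat c_i=M-d_i$.

All solutions now have the same upper cost. So for integer $K$, the value $R_K(X,Y)$ is the total deviation of $Y\setminus X$ after removing its $K$ largest deviations.

For any solution $Y$, the set $Y\setminus X_z$ has at most $(t+1)m_j$ items of layer $j$. The budget $\Gamma'$ removes those of layer 1, and thus $BR_{\Gamma'}(X_z)\le\rho$.

If $X$ has type I or II, there are a layer $j$ and a solution $Y$ of type II such that $Y\setminus X$ has at least $(t+A_j)m_j$ items of layer $j$:

- If $X$ has type I, let $Y$ take a missing item from each incomplete cell, and note that $E_j\subseteq Y\setminus X$.
- If $X$ has type II, let $Y$ differ from $X$ in every cell, and use $j=1$ and $q\ge t+A_1$.

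Let $K=\lceil\alpha\Gamma'\rceil$, so that $K\le2\alpha m_2$. If $j=1$, then (7) shows that an item of deviation $M$ remains, and $BR_K(X)\ge M>\beta\rho$. If $j=2$, then

$$BR_K(X)\ge(t+A_2-2\alpha)m_2>\beta\rho.$$

If the formula is satisfiable, an $(\alpha,\beta)$-approximation must therefore return a solution of type III, which reveals a satisfying assignment. This proves (a).

For (b), let there be a single solution $X_z$ of type III, with $z\in\{0,1\}^h$ uniformly random. The solver returns a canonical best solution of type I or II unless $X_z$ is strictly better. For a fixed query, the list bound shows that this exception occurs for only $\operatorname{poly}(h)$ values of $z$.

Fix the random choices of an algorithm that makes at most $N$ calls. For all but $N\operatorname{poly}(h)$ values of $z$, it receives the same answers and returns the same output. Its success probability is thus at most $(N\operatorname{poly}(h)+1)2^{-h}$. Since $n=\Theta(h^2)$, the claim follows. ∎

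### 3.2 Restricted Adversaries

We now show that the assumption $\Gamma=n$ cannot be dropped from Theorem 4. The clause gadgets are those of the path problem with forbidden pairs [5].

**Theorem 6.** *Consider shortest paths in acyclic digraphs, assume P ≠ NP, and let $\alpha,\beta\ge1$.*

*(a) For $\Gamma=\Gamma'=1$, no polynomial-time algorithm always finds a path $X$ with $BR_{n/5}(X)\le\beta\cdot OPT$.*

*(b) For every fixed integer $C\ge1$, there is no $(\alpha,\beta)$-approximation for instances with $\Gamma=C\Gamma'$.*

*Proof.* Take a 3-CNF formula with $h$ clauses, and positive integers $\Gamma,\Gamma',K$ with $\Gamma'\ge\min\{\Gamma,2h\}$. Let $g=\Gamma-\frac12$, so that $2g\ge\Gamma$. An *uncertain* arc has $\hat c=0$ and $d=1$. A *segment* is a path of $\Gamma$ uncertain arcs.

The graph begins with nodes $r_{2K},\dots,r_0$, joined in this order by segments. The source is $r_{2K}$. At $r_0$ a chain of $h$ clause gadgets starts, in which consecutive gadgets are joined by segments. The last gadget ends at the sink. A gadget consists of three parallel paths of two uncertain arcs, whose middle nodes represent the literals of the clause. We add two kinds of arcs with $d=0$:

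- a *shortcut* of cost $g$ from each literal node to each complementary literal node in a later gadget;
- an *exit* of cost $(i+1)g$ from $r_i$ to the sink, for each $i\in[2K]$.

A path is *plain* if it uses only uncertain arcs. It is *consistent* if it is plain and visits no two complementary literals. A consistent path exists if and only if the formula is satisfiable.

We first show that a consistent path $X$ has $BR_{\Gamma'}(X)=0$. Consider the expression in (2) for a path $Y$.

1. If $Y$ is plain, then $|X\setminus Y|=|Y\setminus X|\le2h$. The value is at most zero, as $\Gamma'\ge\min\{\Gamma,2h\}$.
2. If $Y$ uses an exit or at least two shortcuts, the value is at most $\Gamma-2g\le0$.
3. If $Y$ uses exactly one shortcut, one of its end nodes is not on $X$. Then $Y\setminus X$ contains an uncertain arc, and the value is at most $\Gamma-g-1<0$.

Next we show that every other path $X$ has $BR_K(X)\ge\frac12$. In the first three cases below, $X\setminus Y$ contains a segment and $Y\setminus X$ is a single arc without deviation.

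1. If $X$ is plain but not consistent, let $Y$ replace a part of $X$ by a shortcut. The value is $\Gamma-g=\frac12$.
2. If $X$ uses a shortcut, let $Y$ use the exit at $r_1$. The value is at least $g-2g+\Gamma=\frac12$.
3. If $X$ uses the exit at $r_i$ with $i<2K$, let $Y$ use the exit at $r_{i+1}$. The value is $\Gamma-g=\frac12$.
4. If $X$ uses the exit at $r_{2K}$, let $Y$ be plain. The value is at least $(2K+1)g-K\ge\frac12$.

So for a satisfiable formula, any path with $BR_K(X)\le\beta\cdot OPT$ is consistent. For (a), the graph has $n=4K+O(h^2)$ arcs, and we can choose $K=O(h^2)$ with $K\ge n/5$. For (b), take $\Gamma'=2h$, $\Gamma=2Ch$ and $K=\lceil2\alpha h\rceil$. ∎

## 4 Matroids and Multi-Representative Selection

We now allow arbitrary $\Gamma$ and write $k=\Gamma'$. Let $X^*$ be an optimal solution. For $s\ge0$, define $c^s_i=\max\{\hat c_i,u_i-s\}$ and

$$\Phi_s(X)=\max_{Y\in\mathcal X}\Big(\hat c(X\setminus Y)+\operatorname{top}_\Gamma(X\setminus Y)-c^s(Y\setminus X)\Big).$$

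This value is non-decreasing in $s$. By (1),

$$BR_K(X)=\max_{s\ge0}\big(\Phi_s(X)-Ks\big),\tag{8}$$

and the maximum is attained in $\mathcal S$.

### 4.1 Matroids

Let $\mathcal X$ be the set of bases of a matroid with a polynomial-time independence test. Define

$$Q_{\pi,s}(X,Y)=c^\pi(X\setminus Y)-c^s(Y\setminus X)=c^\pi(X)-c^\pi(Y)+(c^\pi-c^s)(Y\setminus X).$$

This expression is non-increasing in $\pi$. If $\pi\le s$, then $c^\pi\ge c^s$, and the second form shows that $Q_{\pi,s}$ satisfies the triangle inequality. The following lemma extends the dualization used in [7] for selection problems.

**Lemma 7.** *We have $\Phi_s(X)=\min_{\pi\ge0}\big(\Gamma\pi+\max_YQ_{\pi,s}(X,Y)\big)$, and this value can be computed in polynomial time.*

*Proof.* The complement of $Y$ is a basis of the dual matroid. In that matroid, give weight $\hat c_i$ to each $i\in X$ and weight $c^s_i$ to each $i\notin X$. Add a parallel red copy of weight $u_i$ for each $i\in X$. Then $\Phi_s(X)+c^s([n]\setminus X)$ is the largest weight of a basis with at most $\Gamma$ red elements.

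This is a weighted matroid intersection problem. By Edmonds' results, it is solvable in polynomial time and its linear relaxation is integral [15, Chapter 41]. Hence there is no duality gap when we move the bound on red elements to the objective with a multiplier $\pi$. Each $i\in X$ then has effective weight $c^\pi_i$, which gives the formula. ∎

We apply the midpoint argument of [11] to the truncated intervals $[c^\sigma_i,c^\pi_i]$.

**Theorem 8.** *Let $\eta>0$ be rational. For matroid bases with $\Gamma'\ge1$ and $\Gamma\ge(1+\eta)\Gamma'$, there is a $(3+2\eta,\ 2+2/\eta)$-approximation.*

*Proof.* Each weight $c^\pi_i+c^\sigma_i$ is a maximum of four affine functions of $(\pi,\sigma)$. The order of these weights is therefore constant on each face of an arrangement of $O(n^2)$ lines. We compute a greedy minimum-weight basis for each face. We return the one with the smallest value of $BR_{(3+2\eta)k}$, using (8) and Lemma 7.

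For the analysis, take any $\rho>OPT$, and set $\sigma=\rho/(\eta k)$ and $\lambda=(1+\eta)k\le\Gamma$. For $s\ge\sigma$,

$$\Phi_s(X^*)<\rho+ks=\lambda\sigma+k(s-\sigma)\le\lambda s.\tag{9}$$

Let $\pi_s$ be a minimizer for $X^*$ in Lemma 7. As $\max_YQ_{\pi_s,s}(X^*,Y)\ge0$, inequality (9) gives $\pi_s<s$. Put $\pi=\pi_\sigma$ and $r=\max_YQ_{\pi,\sigma}(X^*,Y)$. Then $\Gamma\pi+r\le\lambda\sigma$, and so $r\le\lambda(\sigma-\pi)$.

One of our candidates $X$ minimizes $c^\pi+c^\sigma$. This implies

$$Q_{\pi,\sigma}(X,X^*)\le Q_{\pi,\sigma}(X^*,X)\le r.$$

The sum of these two $Q$-values is $(c^\pi-c^\sigma)(X\triangle X^*)\le2r$. Each item with $d_i>\sigma$ contributes $\sigma-\pi$, so $X\triangle X^*$ has at most $2\lambda$ such items. Therefore

$$Q_{\pi,s}(X,X^*)\le r+2\lambda(s-\sigma)\qquad\text{for } s\ge\sigma.$$

Now use the multiplier $\max\{\pi,\pi_s\}\le s$ for $X$ in Lemma 7. The triangle inequality and (9) give, for $s\ge\sigma$,

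$$\Phi_s(X)\le\Gamma\pi+Q_{\pi,s}(X,X^*)+\Phi_s(X^*)\le2\lambda\sigma+(2\lambda+k)(s-\sigma).$$

For $s\le\sigma$, monotonicity gives $\Phi_s(X)\le2\lambda\sigma$. By (8), we conclude that $BR_{(3+2\eta)k}(X)\le2\lambda\sigma=(2+2/\eta)\rho$. Letting $\rho\downarrow OPT$ completes the proof. ∎

### 4.2 Multi-Representative Selection

Let $[n]$ be partitioned into blocks $T_\ell$, and let $\mathcal X$ consist of the sets with exactly $p_\ell\ge1$ items from each block. For this matroid we can remove the assumption on the budgets.

An *exchange set* for $X$ is a set of disjoint pairs $(i,j)$, where $i\in X$ and $j\notin X$ lie in the same block. Performing any subset of these exchanges gives a feasible solution, and every solution can be reached in this way. We use three quantities:

- $\Lambda(X)$ is the maximum of $\sum(u_i-u_j)$ over exchange sets with at most $\Gamma$ pairs.
- $\Psi_s(X)$ is the maximum of $\sum(\hat c_i-c^s_j)$ over all exchange sets.
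- $\operatorname{gap}(w,x)=w^\top x-\min_{Y\in\mathcal X}w(Y)$.

Every exchange set for $X$ satisfies $\sum(w_i-w_j)\le\operatorname{gap}(w,X)$.

**Lemma 9.** *We have $\Lambda(X)\le\Phi_0(X)$ and $\Psi_s(X)\le\Phi_s(X)\le\Lambda(X)+\Gamma s+\Psi_s(X)$.*

*Proof.* The first two inequalities follow by letting the adversary perform the exchanges. For the third, split the adversary's pairs according to whether the cost of $i$ is raised. There are at most $\Gamma$ raised pairs, and each contributes $u_i-c^s_j\le u_i-u_j+s$. The other pairs contribute at most $\Psi_s(X)$ in total. ∎

**Theorem 10.** *Multi-representative selection has a $(7,9)$-approximation for all $\Gamma$ and $\Gamma'$.*

*Proof.* If $\Gamma=0$, a minimizer of $\hat c$ has value zero. If $k=0$, the problem is solvable in polynomial time [7]. If $\Gamma\ge2k\ge2$, we use Theorem 8 with $\eta=1$. So let $1\le\Gamma\le2k-1$, and scale the costs to integers.

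For a guess $\rho\ge0$, set $\tau=2\rho/\Gamma$. Let $\theta_\ell$ be the $p_\ell$-th smallest upper cost in $T_\ell$. For $i\in T_\ell$, define

$$v_i=u_i-\min\{\tau,[u_i-\theta_\ell+\tau/2]_+\},\qquad e^s_i=\max\{\hat c_i,v_i-s\}.$$

Within a block, $v_i$ is a non-decreasing, 1-Lipschitz function of $u_i$, which is constant for $|u_i-\theta_\ell|\le\tau/2$. Moreover, $u-\tau\le v\le u$ and $c^{s+\tau}\le e^s\le c^s$. Consider the system

$$x\in\operatorname{conv}(\mathcal X),\qquad\operatorname{gap}(v,x)\le\rho,\qquad\operatorname{gap}(e^s,x)\le2\rho+k(s+\tau)\quad\forall s\ge0.\tag{10}$$

Let $h_i=v_i-\hat c_i\ge-\tau$. As a function of $s$, $\operatorname{gap}(e^s,x)$ is convex between consecutive points of $\{0\}\cup\{[h_i]_+:i\in[n]\}$ and constant after the last one. It suffices to impose (10) at these points, so the system is a linear program of polynomial size.

*Step 1: if $\rho\ge OPT$, then $X^*$ satisfies (10).* By (8) and Lemma 9, we have $\Lambda(X^*)\le\rho$ and $\Psi_s(X^*)\le\rho+ks$.

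Take an exchange set that leads from $X^*$ to a minimizer of $u$, which also minimizes $v$. Its pairs satisfy $u_j\le\theta_\ell\le u_i$. The $\Gamma$ largest differences $u_i-u_j$ sum to at most $\rho$. Every further difference is at most $\rho/\Gamma=\tau/2$, which forces $v_i=v_j$. Hence $\operatorname{gap}(v,X^*)\le\rho$.

Now consider $\sum(e^s_i-e^s_j)$ for any exchange set for $X^*$. The pairs with $e^s_i=\hat c_i$ contribute at most $\Psi_{s+\tau}(X^*)\le\rho+k(s+\tau)$. The other pairs have $e^s_i-e^s_j\le v_i-v_j$ and contribute at most $\rho$. This proves the claim.

Since $OPT$ is an integer in $[0,u([n])]$, binary search finds an integer $\rho$ for which (10) is feasible, and either $\rho=0$ or (10) is infeasible for $\rho-1$. Then $\rho\le OPT$. Let $x$ be a solution for this value.

*Step 2: rounding.* The sets $H_r=\{i:h_i>r\}$ form a chain, and the blocks form a partition. The incidence matrix of the union of two laminar families is totally unimodular [15, Chapter 41]. So we can find $X\in\mathcal X$ with $v(X)\le v^\top x$ and $|X\cap H_r|\ge\lfloor x(H_r)\rfloor$ for all $r$. From

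$$e^s_i=v_i+\tau-\int_{-\tau}^s\mathbf 1[i\in H_r]\,dr$$

and $|X|=x([n])$, we obtain $e^s(X)\le(e^s)^\top x+s+\tau$. Since $u_i-u_j\le v_i-v_j+\tau$ and $\hat c_i-c^s_j\le e^s_i-e^s_j$, it follows that

$$\Lambda(X)\le\rho+\Gamma\tau=3\rho,\qquad\Psi_s(X)\le2\rho+(k+1)(s+\tau).\tag{11}$$

*Step 3: removing the term $(k+1)\tau$.* Let $\omega_i=\hat c_i$ for $i\in X$ and $\omega_i=c^\tau_i$ otherwise. We return a solution $X'$ that minimizes $\omega$. For $s\le\tau$ we have $\hat c\le\omega\le c^s$, and thus $\Psi_s(X')=0$.

Take an exchange set that leads from $X$ to $X'$. By optimality of $X'$, each of its pairs $(i,j)$ satisfies $c^\tau_j\le\hat c_i$. Hence $\hat c_j\le\hat c_i$ and $u_j\le u_i+\tau$, and consequently $c^{s+\tau}_j\le c^s_i$.

Swapping the two members of each of these pairs maps any exchange set for $X'$ to an exchange set for $X$. The three inequalities then give

$$\Lambda(X')\le\Lambda(X)+2\Gamma\tau\le7\rho,\qquad\Psi_s(X')\le\Psi_{s+\tau}(X).$$

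For $s\ge\tau$, (11) now implies $\Psi_s(X')\le2\rho+3(k+1)s$. The same bound holds for $s\le\tau$, where $\Psi_s(X')=0$. By Lemma 9,

$$\Phi_s(X')\le9\rho+(\Gamma+3k+3)s\le9\rho+7ks\qquad\text{for all }s\ge0.$$

By (8), $BR_{7k}(X')\le9\rho\le9\cdot OPT$. ∎

## 5 Conclusions

Balanced regret has no approximation guarantee in the usual sense, but a larger balancing budget can restore one. Against an unrestricted adversary, the guarantees available for all polynomially solvable nominal problems are exactly those with $\alpha>2$ and $(\alpha-2)(\beta-2)\ge1$, unless P = NP. Against a restricted adversary, the answer depends on the nominal problem: constant factors exist for multi-representative selection, but not for shortest paths.

Three questions remain open. The nominal problem in Theorem 5 is artificial, and we do not know whether the curve is also tight for a standard problem such as assignment. General matroids with $\Gamma\le\Gamma'$ are not covered by our results. Finally, we have not optimized the constants in Section 4, and selection may admit a $(1+\varepsilon,1+\varepsilon)$-approximation.
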